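# SEPARATING DOMINO-PARITY INEQUALITIES BEYOND PLANAR GRAPHS

Claude

*Autonomous unpublished manuscript*

The *domino-parity* (DP) inequalities for the *Symmetric Travelling Salesman Problem* include all comb inequalities. Letchford showed that they can be separated in $\mathcal O(n^3)$ time at any point of the subtour polytope whose support graph is planar. He asked how far planarity can be relaxed, and proposed two classes: graphs with no $K_5$ minor, and weakly bipartite graphs.

We settle both cases. At points of the subtour polytope, exact DP separation takes $\mathcal O(n^3)$ time if the support has no $K_5$ minor, and polynomial time if it is projective-planar or has bounded crossing number. However, deciding whether a DP inequality is violated is $\mathcal{NP}$-complete for bipartite toroidal supports which become planar when two edges are deleted, and also for supports which become planar when one vertex is deleted. These results determine the complexity of the problem on every closed surface and for every excluded complete minor.

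*Key words.* Symmetric Travelling Salesman Problem, valid inequalities, separation algorithm, graph minors.

## 1. Introduction.

Let $V$ be a set of $n\ge3$ vertices, with a variable $x_e$ for each edge of the complete graph on $V$. We write $E(U)$ for the set of edges inside $U$, $\delta(U)$ for those leaving $U$, $E(A:B)$ for those joining $A$ to $B$, and $x(F)$ for $\sum_{e\in F}x_e$. The *subtour polytope* SEP($n$) is defined by

$$x(\delta(v))=2\quad(v\in V),\qquad x(E(U))\le |U|-1\quad(\emptyset\ne U\subsetneq V),\qquad x\ge0 .$$

It is the basic relaxation of the Symmetric Travelling Salesman Problem (STSP). The *support graph* $G^*$ of a point $x$ consists of the edges with $x_e>0$.

Branch-and-cut codes strengthen this relaxation with the *comb* inequalities of Grötschel and Padberg (1979). To do so they must address the *separation problem*: find a member of the class which $x$ violates, or show that there is none. For combs this problem was recently proved $\mathcal{NP}$-hard by Finet and Drouin-Touchette (2026). As those authors point out, such hardness does not automatically pass to a larger class.

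The use of a larger class is the idea of Letchford (2000). Following work of Fleischer and Tardos (1999) on maximally violated combs, he introduced the DP inequalities and separated them in $\mathcal O(n^3)$ time when $x\in\mathrm{SEP}(n)$ and $G^*$ is planar. The algorithm was implemented by Boyd, Cockburn and Vella (2007) and by Cook, Espinoza and Goycoolea (2007), who deal with nonplanar supports by making them planar heuristically. For arbitrary supports, Fleischer, Letchford and Lodi (2006) separate the subclass of *simple* DP inequalities.

Letchford closed his paper by asking for wider classes of graphs on which the full class can be separated in polynomial time. By analogy with the max-cut problem, he suggested the graphs with no $K_5$ minor and the weakly bipartite graphs. We know of no published answer for either, and of no published hardness result for DP separation. We prove the following.

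**THEOREM 1.** *For rational $x\in\mathrm{SEP}(n)$, the DP inequalities can be separated exactly*

1. *in $\mathcal O(n^3)$ time, if $G^*$ has no $K_5$ minor;*
2. *in polynomial time, if $G^*$ embeds in the projective plane;*
3. *in polynomial time for each fixed $k$, if $G^*$ can be drawn in the plane with at most $k$ crossings.*

**THEOREM 2.** *It is $\mathcal{NP}$-complete to decide whether a rational $x\in\mathrm{SEP}(n)$ violates a DP inequality. This holds under either of the following restrictions:*

1. *$G^*$ is bipartite, embeds in both the torus and the Klein bottle, and can be made planar by deleting two edges;*
2. *$G^*$ can be made planar by deleting one vertex.*

Bipartite graphs are weakly bipartite, and the graphs in Theorem 2(2) have no $K_6$ minor. Every closed connected surface other than the sphere and the projective plane arises from the torus or the Klein bottle by adding handles or crosscaps. We therefore obtain two complete classifications.

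**COROLLARY.** *Suppose that $\mathcal P\ne\mathcal{NP}$, and consider DP separation at points of $\mathrm{SEP}(n)$.*

- *For supports embeddable in a fixed closed connected surface, it is polynomial if and only if the surface is the sphere or the projective plane.*
- *For supports with no $K_h$ minor, it is polynomial if and only if $h\le5$.*

*It is not polynomial for weakly bipartite supports.*

In the plane a domino acts as a path between two faces, so that separation is a shortest odd cycle problem. A domino which wraps around a cylinder can act as two paths which must be used together. We show that only boundedly many dominoes of this kind are needed when there are few crossings or one crosscap. On the torus, there can be enough of them to encode a system of linear equations.

In §2 we restate the separation problem and uncross dominoes. Theorem 1 is proved in §3 and Theorem 2 in §4. Open questions are collected in §5.

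## 2. Domino-parity inequalities.

Throughout, $x\in\mathrm{SEP}(n)$, and $G$ is a graph on $V$ containing $G^*$. For $\emptyset\neq U\subsetneq V$, the *slack* of $U$ is

$$s(U)=|U|-1-x(E(U))=\tfrac12x(\delta(U))-1\ge0,$$

and $U$ is *tight* if $s(U)=0$. Edge sets are added modulo 2, and the empty set counts as a cut.

**DEFINITION.** A *domino* is a partition $d=\{A,B,C\}$ of $V$ into three nonempty parts. Let $\mathrm{cr}(d)$ be the set of edges joining different parts. The *weight* of $d$ is

$$w(d)=x(\mathrm{cr}(d))-3=s(A)+s(B)+s(A\cup B).\tag{1}$$

A *trace* of $d$ is the set $E(A:B)$ for some two of its parts.

Since $\mathrm{cr}(d)=E(A:B)+\delta(C)$, the three traces and $\mathrm{cr}(d)$ differ from one another only by cuts.

**DEFINITION.** An *item* is a domino or an edge of $G$. An edge $e$ has weight $x_e$ and trace $\{e\}$. A *system* is a multiset of items whose traces sum to a cut of $G$. It is *odd* if it contains an odd number of dominoes, and *violated* if it is odd and has total weight less than 1.

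The next lemma restates Lemmas 3 and 5 of Letchford (2000).

**LEMMA 1.** *The point $x$ violates a DP inequality if and only if it has a violated system. If $w(d)<1$, then each part of $d$, and each union of two parts, induces a connected subgraph of $G^*$.*

The choice of $G$ is immaterial, because edges of weight zero can be added at no cost. When $G$ is complete, the DP inequality belonging to an odd system says that its weight is at least 1. If a nonempty cut is wanted, an empty one can be changed by choosing another trace for one domino.

We will also evaluate weights at tours. At a tour $\omega$, the weight of $d$ is a nonnegative integer, and

$$w(d)\equiv 1+|\omega\cap E(A:B)|\pmod 2.\tag{2}$$

It is zero exactly when the three parts are arcs of $\omega$.

**DEFINITION.** Two dominoes *cross* if there are three vertices which lie in different parts of the first and also in different parts of the second.

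In particular, a domino crosses itself. If $d$ and $d'$ do not cross, then some part of $d$ and some part of $d'$ have union $V$. This follows from König's theorem, applied to the $3\times3$ table of intersections of their parts. Consequently, two parts of $d$ lie inside one part of $d'$.

Noncrossing dominoes appear in the study of DP facets by Naddef and Wild (2003). We need the following quantitative way of removing crossings.

**LEMMA 2.** *If $d$ and $d'$ cross, there is an edge set $F$ such that $\mathrm{cr}(d)+\mathrm{cr}(d')+F$ is a cut and $x(F)\le w(d)+w(d')$.*

PROOF. Number the parts $R_i$ of $d$ and $R_i'$ of $d'$ so that each $X_i=R_i\cap R_i'$ is nonempty. Put $H=X_1\cup X_2\cup X_3$ and $F=\delta(H)+\mathrm{cr}(d)+\mathrm{cr}(d')$. Consider the coefficient of $x_e$ in

$$x(\mathrm{cr}(d))+x(\mathrm{cr}(d'))-x(F).$$

It is 2 if $e$ joins two of the $X_i$, it is 1 if $e\in\delta(H)$, and it is never negative. The expression is therefore at least $\sum_i x(\delta(X_i))\ge6$. ∎

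**LEMMA 3.** *Suppose that $x$ has a violated system.*

(a) *It has one whose dominoes are pairwise noncrossing.*

(b) *For any family $\mathcal T$ of dominoes of weight zero, it has one in which every domino either belongs to $\mathcal T$ or crosses no member of $\mathcal T$.*

PROOF. For (a), repeatedly replace a crossing pair by the set $F$ of Lemma 2. For (b), if $d\notin\mathcal T$ crosses $d'\in\mathcal T$, replace $d$ by $d'$ and $F$. Neither operation increases the weight or changes the parity. ∎

A noncrossing family has at most $\binom n3$ members, and no edge need be used twice. Hence the problem in Theorem 2 belongs to $\mathcal{NP}$.

## 3. The separation algorithms.

We first reduce supports with no $K_5$ minor to planar ones. We then treat the other two classes together.

Let $X$ be a set of $q\in\{2,3\}$ vertices such that $G^*-X$ has at least $q$ components. Each component receives weight at least 2 from $X$, and $X$ can supply only $2q$. So there are exactly $q$ components $K_1,\dots,K_q$, all are tight, and $X$ spans no edge of $G^*$.

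Let $E_i$ be the set of edges of $G^*$ meeting $K_i$, and put $a_i(u)=x(E(u:K_i))$ for $u\in X$. The subtour constraint for $K_i\cup\{u\}$ gives $a_i(u)\le1$. Also

$$\sum_i a_i(u)=2,\qquad \sum_{u\in X}a_i(u)=2.$$

Define a point $x^i$ on $K_i\cup X$ which agrees with $x$ on edges meeting $K_i$. If $X=\{u,v\}$, put $x^i_{uv}=1$. If $X=\{u,v,z\}$, put $x^i_{uv}=a_i(z)$, and likewise for the other two pairs. The degree equations hold. Any set or its complement contains at most one vertex of $X$, so the subtour constraints are inherited from $x$.

**LEMMA 4.** *The point $x$ has a violated system if and only if some $x^i$ has one.*

PROOF. Call an item *$i$-local* if it is an edge of $E_i$, or a domino with two parts $A,B$ such that $A\cup B\subseteq K_i\cup X$ and $|(A\cup B)\cap X|\le1$. We use $E(A:B)\subseteq E_i$ as the trace of such a domino. By (1), an $i$-local item has the same weight for $x$ as for $x^i$. Call a domino *rainbow* if all three of its parts meet $X$, which requires $q=3$.

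*Step 1: rainbow dominoes.* Let $d=\{A,B,C\}$ be rainbow, for $x$ or for $x^i$, and put $c_i=x(\mathrm{cr}(d)\cap E_i)$. We claim that $c_i\ge1$. We also claim that, if $c_i<2$, there are $i$-local items of total weight $c_i-1$, exactly one of them a domino, whose traces sum to $\mathrm{cr}(d)\cap E_i$ up to the addition of $\delta(K_i)$.

- If all three parts meet $K_i$, then tightness of $K_i$ and the subtour constraints for the three intersections give $c_i\ge2$.
- If just $A$ and $B$ meet $K_i$, take the domino with parts $A_i=A\cap K_i$ and $B_i=B\cap K_i$. Its weight is $x(E(A_i:B_i))-1$. Add the remaining edges of $\mathrm{cr}(d)\cap E_i$.
- If $K_i\subseteq A$, let $A\cap X=\{u\}$ and take the domino with parts $K_i$ and $\{u\}$. Its weight is $1-a_i(u)=c_i-1$.

This proves the claims.

*Step 2: from $x^i$ to $x$.* Take a violated system for $x^i$, in a graph containing all pairs within $X$. Every domino which is not rainbow is $i$-local. The triangle on $X$ has weight 2, so a rainbow domino has weight $c_i-1$. Replace each rainbow domino as in Step 1, and discard the edge items inside $X$. The traces now sum to $\delta(H)\cap E_i$ for some $H$. By complementing $H$ we may assume that $|H\cap X|\le1$.

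If $H\cap X=\emptyset$, we have a violated system for $x$. Suppose that $H\cap X=\{z\}$. For $q=2$, the discarded edges sum to the single edge in $X$. For $q=3$, they sum to $\{uz,vz\}$ or to $\{uv\}$, according to the parity of the number of rainbow dominoes. In each case their weight is at least $a_i(z)$. Adding the edges of $E(z:K_i)$ makes the sum of traces equal to $\delta(H\setminus\{z\})$, and gives a violated system for $x$.

*Step 3: from $x$ to some $x^i$.* Take a violated system for $x$ in $G^*$. A rainbow domino has weight $\sum_i(c_i-1)$. Step 1 replaces it, at the same weight, by local items including three dominoes.

Any other domino has a part $B$ disjoint from $X$, and a second part $A$ with $|A\cap X|\le1$. By Lemma 1, $B$ lies in some $K_i$. If $A\cap X=\emptyset$, then $A$ lies in $K_i$ too. If $A\cap X=\{u\}$, replace $A$ by $A\cap(K_i\cup\{u\})$. This preserves the trace. It does not increase the weight, because

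$$s(U)=\sum_j s\big(U\cap(K_j\cup\{u\})\big)\qquad\text{whenever }U\cap X=\{u\}.$$

The system now splits into collections $\Omega_i$ of $i$-local items, an odd number of which contain an odd number of dominoes. Let its cut be $\delta(H)$, with $|H\cap X|\le1$. If $H\cap X=\emptyset$, each $\Omega_i$ is a system for $x^i$, and one of them is violated.

If $H\cap X=\{u\}$, complete each $\Omega_i$ to an odd system for $x^i$ as follows. When it has an odd number of dominoes, add the edges $E(u:K_i)$, of weight $a_i(u)$. Otherwise add the domino with parts $K_i$ and $\{u\}$, of weight $1-a_i(u)$. The total added is 1 if $q=2$. If $q=3$, it is 2 when all three collections are odd, and $2a_i(u)\le2$ when only $\Omega_i$ is. The $q$ systems thus have total weight less than $q$, so one is violated. ∎

PROOF OF THEOREM 1(1). The graph $G^*$ is 2-connected. If it is planar, use Letchford's algorithm. If it has at most eight vertices, use enumeration. If it has a separating pair, apply Lemma 4 with $q=2$.

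Otherwise we use a theorem of Kézdy and McGuinness (1992), which refines that of Wagner (1937). In a 3-connected graph with more than eight vertices and no $K_5$ minor, every subdivision of $K_{3,3}$ has a colour class of branch vertices whose deletion leaves at least three components. So Lemma 4 applies with $q=3$.

In both cases every component is adjacent to all of $X$. Contracting the other components into distinct vertices of $X$ shows that the support of $x^i$ is a minor of $G^*$. We may therefore recurse.

Let the current subproblems have $n_j$ vertices. The sum of the numbers $n_j-3$ falls by one at a split with $q=2$. It is unchanged at a split with $q=3$, which creates three subproblems with $n_j\ge4$. Hence there are $\mathcal O(n)$ splits, and the planar subproblems take $\mathcal O(n^3)$ time in all. Finding $X$ and carrying out Step 2 take $\mathcal O(n^2)$ time per split. Here we use the fact that Letchford's odd cycle may be taken to have $\mathcal O(n)$ dominoes, a number which Step 2 preserves. ∎

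We turn to embedded graphs. The *boundary* of a face will mean the set of edges having exactly one side on it. It has even degree at every vertex. A face is *odd* for an item if its boundary contains an odd number of edges of the trace. For a domino $d$, any trace, or $\mathrm{cr}(d)$ itself, gives the same odd faces. Every item has an even number of odd faces, since the boundaries sum to zero.

**LEMMA 5.** *Let a graph be embedded in a surface of Euler characteristic $\chi$, and suppose that the parts of $d$ induce $c$ components in all. Then $d$ has at most $2(c-\chi)$ odd faces. If the surface is the projective plane, $c=3$, and there are four odd faces, then the union of any two parts induces a subgraph containing a noncontractible cycle.*

PROOF. We may assume that there is an odd face. Contract a spanning tree of each component. While some face is incident with no edge of $\mathrm{cr}(d)$, merge it with a neighbouring face by deleting an edge. These operations preserve the number $t$ of odd faces.

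Suppose that $e$ edges and $f$ faces remain. Each face has at least two sides in $\mathrm{cr}(d)$, and each odd face has at least three. So $2e\ge2f+t$, and Euler's inequality $c-e+f\ge\chi$ gives the bound.

In the special case, equality holds throughout. There are then no loops, and the faces are discs: four triangles and some digons. Collapse the digons. Any two of the three vertices are now joined by exactly two edges. If these formed a contractible cycle, the side avoiding the third vertex would be a face which is not a triangle. So the cycle is noncontractible, and it lifts to the required cycle. ∎

For Theorem 1(2), embed $G_0=G^*$ in the projective plane, and put $k=0$. For Theorem 1(3), take a drawing with at most $k$ crossings, and let $G_0$ be the plane graph obtained by deleting all crossed edges. The embedding can be found in polynomial time (Mohar 1993). So can the drawing, for fixed $k$, by trying all arrangements of crossings and testing planarity.

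By Lemmas 1 and 5, a domino of weight less than 1 has at most $4k+4$ odd faces in $G_0$. Call it *exceptional* if it has more than two.

**LEMMA 6.** *The size of a noncrossing family of exceptional dominoes is bounded by a function of $k$.*

PROOF. If two dominoes do not cross, some union of two parts of the first is disjoint from some union of two parts of the second. The projective plane has no two disjoint noncontractible cycles. By Lemma 5, the family has at most one member in that case.

In the other case, let $X$ be the set of at most $4k$ ends of crossed edges. Let $G^\times$ be the plane graph obtained by putting a vertex at each crossing. Every face of $G_0$ is a union of faces of $G^\times$. If $X$ lies in one part of a domino, add the new vertices to that part. Lemma 5, applied to $G^\times$, shows that the domino is not exceptional. At most $\binom{4k}3$ members of the family have all three parts meeting $X$.

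There remain the members $\{A,B,C\}$ in which just $A$ and $B$ meet $X$. Suppose that $C$ is adjacent to only one component $A_0$ of $G_0[A]$ and only one component $B_0$ of $G_0[B]$. Grow $A_0$ and $B_0$ into two connected sets partitioning $V(G^\times)\setminus C$. This does not change $E(A:C)$, so Lemma 5 again gives at most two odd faces. Hence, for an exceptional domino, $C$ is adjacent to two components of $G_0[A]$ or to two of $G_0[B]$.

Fix the sets $A\cap X$ and $B\cap X$. For two noncrossing dominoes with these intersections we have, in some order, $A\cup C\subseteq A'$ and $B'\cup C'\subseteq B$. These members thus form a chain. Every component of $G_0[A]$ meets $X$, and the partition of $A\cap X$ into components becomes coarser along the chain. It becomes strictly coarser after each member in which $C$ is adjacent to two components of $G_0[A]$. The same holds for $B$ in the opposite direction. The chain therefore has at most $|X|$ members. ∎

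PROOF OF THEOREM 1(2) AND (3). Each part of a domino of weight less than 1 defines a cut of weight less than twice the minimum. Such cuts can be listed in polynomial time (Nagamochi, Nishimura and Ibaraki 1997), and hence so can these dominoes. By Lemmas 3(a) and 6, we can try every possibility for the set $D$ of exceptional dominoes in a violated system.

Form a multigraph $M$ whose vertices are the faces of $G_0$. Each edge of $G^*$, and each listed domino which is not exceptional, gives an edge of $M$ with the same weight. It joins the two odd faces, or is a loop at an arbitrary vertex if there are none.

The face boundaries, together with $c\le2k+1$ further cycles, span the cycle space of $G^*$. Give each item a label in $\mathbb F_2^{c+1}$, recording the parities of its trace on these cycles and whether it is a domino. An edge set is a cut if and only if it is orthogonal to the cycle space. Completing $D$ to an odd system therefore means choosing edges of $M$ with a prescribed label sum and a prescribed set $T$ of odd-degree vertices. Here $|T|\le(4k+4)|D|$.

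This is a join problem with a bounded number of parity constraints; compare Geelen and Kapadia (2018). A cheapest solution splits into $|T|/2$ paths and some cycles. We may assume that the labels of the cycles are linearly independent, so there are at most $c+1$ cycles. Try all pairings of $T$ and all labels for the paths and cycles. A cheapest walk with given ends and label is a shortest path in the graph whose vertices are the pairs (face, label). Thus a cheapest completion of $D$ is found in polynomial time. ∎

## 4. Hard classes of support graphs.

Both reductions start from a random Hamiltonian path on $V$, called a *run*. With probability $1-m$ it goes from $s_0$ to $t_0$, and with probability $m$ from $s_1$ to $t_1$. These four vertices are distinct, and $0<m\le\frac12$. There is also a domino $N=\{S,R,T\}$ such that every run visits all of $S$, then all of $R$, then all of $T$.

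The four edges $t_as_b$ are the *link edges*. Define $x$ to be the expected incidence vector of the run, together with

$$x_{t_0s_0}=1-2m,\qquad x_{t_0s_1}=x_{t_1s_0}=m,\qquad x_{t_1s_1}=0.\tag{3}$$

Let $G$ consist of the run edges and the link edges. We *close* a run by joining its ends, and write $x'$ for the expected incidence vector of the resulting tour. The points $x$ and $x'$ differ only on link edges.

**DEFINITION.** A *certificate* is a labelling $h:V\to\mathbb F_2$ with $h(s_0)\ne h(s_1)$ and $h(t_0)\neq h(t_1)$, together with a multiset of run edges and of dominoes not crossing $N$. The traces are chosen to contain no link edge, and must sum to the set of run edges whose ends have different labels.

A domino not crossing $N$ has two parts inside one of $S,R,T$. It therefore has a trace avoiding the link edges. By (1), its weight is the same at $x$ and at $x'$, and so equals its expected weight at the closed run.

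**LEMMA 7.** *The point $x$ belongs to $\mathrm{SEP}(n)$, and has a violated system if and only if there is a certificate of weight less than $2m$. Moreover, take a violated system whose dominoes, other than copies of $N$, do not cross $N$. Deleting the copies of $N$ and the link edges gives such a certificate.*

PROOF. The degree equations are clear. If $U$ separates $s_0$ from $s_1$ and $t_0$ from $t_1$, every run meets $\delta(U)$ inside $S$ and inside $T$. For every other $U$ we have $x(\delta(U))=x'(\delta(U))$. Thus $x\in\mathrm{SEP}(n)$.

The domino $N$ has weight zero at both points, and the four link edges form a trace of it. By Lemma 3(b), if there is a violated system then there is one of the stated kind. Let its cut be given by a labelling $h$. After cancelling repeated edges, let $L$ be its set of link edges. The link edges form a 4-cycle, so $|L|$ is even. The system has weight at least 1 at $x'$, so $x(L)<x'(L)$. This forces $L=\{t_0s_0,t_1s_1\}$. Hence the cut meets the 4-cycle in a perfect matching, and $h$ is as required. The other items weigh less than $1-x(L)=2m$.

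Conversely, take a certificate of weight less than $2m$ with $p$ dominoes. By (2), its weight at every closed run is congruent to $p+h(s_0)+h(t_0)$ modulo 2. The expected weight is less than 1, so this number is even. Add $t_0s_0$ and $t_1s_1$, and add $N$ if $p$ is even. The result is a violated system. ∎

We will use (2) in the following form. Let $P$ be a subpath of a run. Suppose that $p$ dominoes of a certificate have traces meeting the run only within $P$, and that the traces of its other dominoes avoid $P$. Then, at this closed run, the $p$ dominoes and the edge items on $P$ have total weight congruent to

$$p+h(\text{first vertex of }P)+h(\text{last vertex of }P)\pmod2.\tag{4}$$

For a union of disjoint subpaths, the labels of all their ends are added.

The first reduction uses an auxiliary problem. Arrange *tracks* $0,1,\dots,M$ in a circle. A *gap* is a pair of neighbouring tracks. Given labels $y_i\in\mathbb F_2$, the *value* of a gap is the sum of its two labels.

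**LEMMA 8.** *The following problem is $\mathcal{NP}$-hard, even with $M\ge K+3$. Given $K$ and a list of pairs of distinct gaps, decide whether there is a labelling in which $y_0=1$, at most $K$ other labels are 1, and paired gaps have equal values.*

PROOF. It is $\mathcal{NP}$-hard to decide whether a linear system over $\mathbb F_2$ has a solution with at most $K_0$ nonzero entries (Berlekamp, McEliece and van Tilborg 1978). Write each equation as a nonempty sum of terms equal to zero, each term being a variable or the constant 1. Let $L$ be the total number of terms, and put $K=(L+1)K_0+L$.

A *separator* is a block of $2K+2$ consecutive tracks with all its internal gaps paired. Its labels are constant or alternating, so in a solution they are all zero. Place the following blocks around the circle, with a separator between consecutive blocks.

- Track 0 alone. The gap before it represents the constant 1.
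- For each variable, $L+1$ blocks of one track. The gaps before them are paired, and represent the variable.
- For each equation with $r$ terms, a block of $r-1$ tracks. The $r$ gaps between the two adjacent separators are paired with gaps representing the terms.

The last kind of block can be labelled exactly when its equation holds. A solution with $j$ nonzero variables gives between $(L+1)j$ and $(L+1)j+L$ ones outside track 0. This is at most $K$ exactly when $j\le K_0$. ∎

**DEFINITION.** A *ladder* with $\ell$ squares consists of the cycle

$$Z=u_1u_1'u_2u_2'\cdots u_\ell u_\ell'\;z\;v_\ell'v_\ell\cdots v_1'v_1\;z'$$

and the chords $u_iv_i'$. *Square* $i$ is $\{u_i,u_i',v_i,v_i'\}$, with *entry* $u_i'$ and *exit* $v_i$. To *traverse the ladder at square $i$* is to follow the Hamiltonian path $P_i=Z-u_iu_i'-v_iv_i'+u_iv_i'$ from this entry to this exit.

A ladder is planar, with the entries in order along one side and the exits along the other. It is bipartite, with the entries in one colour class and the exits in the other.

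**LEMMA 9.** *Let a ladder have at least three squares. Let $A,B$ be disjoint nonempty sets such that $A$, $B$ and $A\cup B$ are consecutive on every $P_i$. Then exactly one edge of $Z$ joins $A$ to $B$.*

PROOF. Let there be $j$ such edges. Each $P_i$ has exactly one edge from $A$ to $B$, so each square contains at least $j-1$ of the $j$ edges. Hence $3(j-1)\le j$ and $j\le1$. If $j=0$, every chord joins $A$ to $B$. Deleting the first chord from $P_1$ then leaves one path containing $A$ and another containing $B$. But the ends of the second chord lie on the same one of these paths, a contradiction. ∎

PROOF OF THEOREM 2(1). Take an instance of the problem in Lemma 8.

*Construction.* A listed pair of gaps divides the tracks into two intervals $I$ and $J$. Its *gate* consists of two ladders, each with $M$ squares assigned to the tracks in circular order.

- The first ladder serves $I$ and then $J$. The last track of $I$ shares a square with the first track of $J$.
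- The second serves $J$ and then $I$. The last track of $J$ shares a square with the first track of $I$.

A track in $I$ traverses the first ladder and then the second, each at its assigned square. A track in $J$ traverses them in the opposite order.

A *round* is a sequence containing one gate for each listed pair. The graph is a sequence of *layers*: two ladders $S,S'$, then the gates of $2K+2$ rounds, then a ladder $T$. Each of $S,S',T$ has two squares, one for track 0 and one for all the other tracks. Each track defines a run by traversing the layers in order.

Put $\mu=1/(M+K+1)$. Track 0, which runs from $s_1$ to $t_1$, has probability $m=(K+1)\mu$. Every other track has probability $\mu$. Define $x$ by (3).

*The support.* Every edge outside a ladder joins an exit to an entry, so $G^*$ is bipartite. To draw a gate, let the tracks run lengthwise along a cylinder. At an earlier position along it, the first ladder crosses $I$ and the second crosses $J$. At a later position, the first crosses $J$ and the second crosses $I$. Each ladder moves from the earlier position to the later one at its shared square, passing between the two ends of the other ladder. No edges cross.

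The three positive link edges form a path, and can be drawn in an annulus between $T$ and $S$. Thus $S'$, the gates, $T$ and $S$ lie in this order on one cylinder. Only the two edges from $S$ to $S'$ are missing. They can be drawn after identifying the ends of the cylinder, with either orientation. So $G^*$ has all the stated properties.

*A solution gives a certificate.* Let $y$ be a solution. We make $h$ constant on each square, and zero on the vertices $z,z'$ of each ladder. Any edge of a ladder whose ends then differ has weight 1. We cover it by the domino having its two ends as singleton parts, which has weight zero.

In $S$ and $S'$, label the square of track 0 by 1 and the other square by 0. Start the first gate with the labels $y$. Suppose that a gate is reached with labels $\tilde y$, equal to $y$ or its complement, and that its two gaps have value $g$. Give the first square visited by track $i$ the label $\tilde y_i$, and the second the label $\tilde y_i+g$. This is consistent at both shared squares. If $g=1$, use the *gate domino*, which has the two ladders as parts and has weight zero. Continue with the labels $\tilde y+g$.

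In $T$, give the square of track 0 its current label, and the other square the opposite label. What remains uncovered is two edges on each track $i\neq0$ with $y_i=1$, one entering the first gate and one leaving the last. Their weight is at most $2K\mu<2m$. By Lemma 7, a DP inequality is violated.

*A violated system gives a solution.* Regard the layers as cyclically ordered. Let $\mathcal T$ consist of the gate dominoes and all partitions into three intervals of layers. These have weight zero. Apply Lemma 3(b). Then replace each interval domino by $N$, which changes its trace only by a cut.

A domino crossing no member of $\mathcal T$ cannot have representatives of its three parts in three different layers. By Hall's theorem, two of its parts lie in one layer. If this layer is a gate, they lie in one ladder, since otherwise the gate domino would be crossed. Lemma 7 thus gives a certificate of weight less than $2m$ in which each domino is a gate domino or has two parts within one ladder.

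Every positive item weight is at least $\mu$, and $2m=(2K+2)\mu$. So some round, taken together with the edges entering its gates, contains no item of positive weight. In particular it contains no edge item. Let $y_i$ be the label of the first vertex of track $i$ in this round.

Consider a ladder in this round. Its dominoes have weight zero at every run, so Lemma 9 applies to them. Each of their traces meets $Z$ once, and a cut meets $Z$ evenly, so their number is even. Each trace also meets every $P_i$ once. Hence the entry and exit of each square have equal labels.

Now suppose that a gate of this round is entered with labels $\tilde y$, and that its gate domino is used $g$ times. Track $i$ has label $\tilde y_i$ at the entry and exit of its first ladder, and $\tilde y_i+g$ at those of its second. The two shared squares show that both gaps have value $g$ modulo 2. The next gate is entered with $\tilde y+g$, which has the same gap values. It follows that $y$ satisfies every listed pair.

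Let $\sigma_0=1$ and $\sigma_i=0$ for $i\ne0$, and let $\rho$ be the probability that $y_i\neq\sigma_i$. Divide each run at its first vertex in the chosen round. The label of the initial vertex of run $i$ is $\sigma_i$ plus a constant, and so is that of its final vertex. By (4), the items on each side of the division have weight at least $\min(\rho,1-\rho)$. After complementing $y$ if necessary, we obtain $\rho<m$. Hence $y_0=1$ and at most $K$ other labels are 1. ∎

The second reduction uses a different gadget, related to the exclusive-or line of Garey, Johnson and Tarjan (1976).

**DEFINITION.** A *band* consists of two paths of equal length, the *rails*, with a *rung* joining each pair of corresponding vertices. It has two zigzag Hamiltonian paths using every rung, called *state 0* and *state 1*. Let $c$ be a vertex not on an end rung. In either state exactly one rail edge at $c$ is used. To *insert* a vertex or a path *at the site $c$* is to insert it into that edge.

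A vertex inserted at $c$ is adjacent to $c$ in both states. All edges needed for the insertion can be drawn just outside the rail.

PROOF OF THEOREM 2(2). We reduce from planar exact cover by 3-sets, which is $\mathcal{NP}$-hard (Dyer and Frieze 1986). We are given $3K$ elements and a family of triples covering them, with a planar incidence graph. The question is whether $K$ of the triples cover all the elements.

*Layout.* A planar bipartite graph can be represented, in polynomial time, by disjoint horizontal segments for one colour class and disjoint vertical segments for the other, with intersections corresponding exactly to edges (Hartman, Newman and Ziv 1991; de Fraysseix, Ossona de Mendez and Pach 1995). Represent the triples by horizontal segments at distinct heights $3,6,9,\dots$. Represent the elements by vertical segments, called *columns*, at distinct abscissae. We may assume that all intersections are proper crossings, and that each column runs from $\frac12$ below its lowest triple to $\frac32$ above its highest.

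Draw full-width horizontal lines one unit above and below each triple. Join them alternately at the right and the left, and close the resulting curve around the outside. This *main curve* crosses each column an odd number of times. For each triple, draw a thin *loop* which leaves the line just below it, goes round its segment, and returns beside its starting point. The loop crosses each of its three columns twice, and its three upper crossings are consecutive.

*Construction.* Lay a *main band* with an odd number of rungs along the main curve, opened at one place. Its first and last rungs are $S$ and $T$, and its state $a$ runs from $s_a$ to $t_a$.

Lay a *side band* along each loop. Join new vertices $p'$ and $q'$ to both ends of its first and last rungs respectively, and add pendant edges $pp'$ and $q'q$. In either state this gives a path from $p$ to $q$. Insert this path, with $p$ first, at a site of the main band at the foot of the loop.

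Each column crosses a band along a rung, called a *crossing rung*. Both ends of such a rung are used as sites. The crossing rungs divide the rest of each band into *stretches*. We count $p',q'$ in the end stretches of their side band, and $p,q$ in the main stretch where they are inserted. We also insert the following vertices.

- For each two consecutive crossings on a column there is a *connector*. It is inserted at one of the two sites facing each other along the column.
- One further vertex $r$ is inserted at one of its *positions*. These are the lowest and highest site of each column, the edges $pp'$ and $q'q$, and one additional site in each stretch.

Call a rung *special* if it is an end rung or carries a site. We leave ten other rungs between consecutive special rungs.

Let $Q$ be the total number of connector sites and positions of $r$. Put $m=1/(4Q)$ and $\mu=m/(K+1)$. A run is obtained by independent choices. The main band is in state 1 with probability $m$, and each side band with probability $\mu$. Each connector chooses its site uniformly, and $r$ chooses its position uniformly. By independence, the point $x$ of (3) can be computed in polynomial time.

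As the main band has an odd number of rungs, $t_0s_1$ and $t_1s_0$ continue its rails, and $t_0s_0$ is a diagonal between them. Connectors are drawn on their columns. Thus $G^*-r$ is planar.

Given a labelling, call a rung *split* if its ends have different labels.

*A cover gives a certificate.* Take $K$ triples covering the elements, necessarily exactly once. Split every rung of the main band. In the side band of each chosen triple, split an interval of rungs which contains the three upper crossing rungs, and no other crossing rung or end rung. Let this interval begin and end away from special rungs. Split no other rung.

Each column now has an even number of split crossing rungs. We can therefore label along it so that its two extreme sites have label 0, and each connector agrees with both its sites. Give label 0 to $r$, to all other sites, to the vertices $p,p',q,q'$, and to the end rungs of the side bands.

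Extend the labels along the rails, changing them only away from special rungs. At each end of a split interval of a side band, change the label across the rail edge used in state 1, and take this edge as an item of weight $\mu$. To reach the prescribed labels at the next special rung, it may also be necessary to change both rails between two consecutive rungs. This is covered by the domino having these two rungs as parts, which has weight zero. Each split rung is covered by the domino having its ends as singleton parts, also of weight zero. The certificate has weight $2K\mu<2m$.

*Dominoes of small weight are local.* Conversely, take a certificate of weight less than $2m$. Write each of its dominoes as $\{A,B,C\}$ with $r\in C$, and use the trace $E(A:B)$. This choice is permitted. Indeed, either $A\cup B$ is $S$ or $T$, or one part contains $S\cup T$. In the latter case no trace contains a link edge, and changing the trace changes $h$ by a constant on $S\cup T$.

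A *base run* is a closed run with every band in state 0. Base runs are equally likely, and have total probability at least $\frac12$. Deleting $r$ and the connectors from any of them, by shortcutting, gives the same cycle $\tau$. An *insertion edge* is an edge of $\tau$ which can receive $r$ or a connector. An *$r$-edge* is one which can receive $r$. Between any two consecutive crossing rungs on $\tau$ there is an $r$-edge meeting neither of them.

Fix a domino of the certificate. Its weight is positive at a fraction less than $4m=1/Q$ of the base runs. Call two base runs neighbours if they differ by moving just $r$ or just one connector. Each base run has fewer than $Q$ neighbours. So there is a base run such that the domino has weight zero at it and at all its neighbours. In all these runs, $A$, $B$ and $C$ are arcs.

We cannot have $C=\{r\}$, for then each of the three or more positions of $r$ would be one of the two places where $A$ meets $B$. Hence every $r$-edge has an end in $C$. Put $U=A\cup B$. If $U$ contained a connector, it would contain a neighbour of that connector at each of its two sites. Being an arc, it would then contain both ends of an $r$-edge. So $U$ contains no connector. Moving the connectors now shows that $U$ is a subpath of $\tau$ containing no insertion edge.

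Both edges of $\tau$ leaving a crossing rung are insertion edges. So $U$ is a crossing rung, or lies in one stretch, or contains the closing edge $t_0s_0$. In the last case one of $A,B$ contains $S\cup T$, and the other lies in the first or the last main stretch. We conclude that *every domino trace is a crossing rung or lies within one stretch, and none meets $r$ or a connector.*

*A certificate gives a cover.* The edge from $r$ or a connector to one of its sites has weight at least $1/Q>2m$. It is therefore in no trace, and its ends have equal labels. These edges and the crossing rungs of a column form a cycle through $r$. Hence each column has an even number of split crossing rungs.

Consider a stretch of a band. At each end it is bounded by a crossing rung, by $S$ or $T$, or by $p'$ or $q'$. We regard $p'$ and $q'$ as unsplit; the rungs $S$ and $T$ are split by definition. Suppose that exactly one end is split. Apply (4) to the portion of the run passing through the stretch, from one end to the other, excluding the crossing rungs themselves. In a main stretch, also omit each subpath from $p$ to $q$.

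The parity in (4) depends only on the state of the band, and is different in its two states. So the items of this stretch contribute at least $m$ to the expected weight if it is a main stretch, and at least $\mu$ otherwise. In each run different stretches use different items, so these contributions add.

If a crossing rung of the main band were unsplit, two main stretches would together contribute at least $2m$. So all are split. Each column has an odd number of them, and must therefore have a split crossing rung in some side band. A side band with a split crossing rung contributes at least $2\mu$. Since the total is less than $2(K+1)\mu$, there are at most $K$ such side bands. Their triples cover all the elements, and Lemma 7 completes the proof. ∎

## 5. Discussion.

The classes in Theorem 1 are closed under taking subgraphs. By the equivalence of separation and optimization (Grötschel, Lovász and Schrijver 1988), the bound given by the subtour and DP constraints can be computed in polynomial time for an STSP instance restricted to the edges of any such graph. Lemma 4 assumes nothing about minors, and can be used to split an arbitrary support at a suitable separator without losing the existence of a violated DP inequality.

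Theorem 2 limits what planarizing a support can achieve. Unless $\mathcal P=\mathcal{NP}$, no polynomial procedure which shrinks or deletes edges and then calls the planar algorithm can be exact, even when only two edges obstruct planarity. The theorem concerns the DP class itself, and does not exclude the efficient separation of a larger class.

We have not classified all minor-closed classes. The following questions remain.

- What is the complexity of DP separation when deleting *one* edge makes the support planar?
- Is the problem polynomial for clique-sums of planar graphs and graphs of bounded size? Lemma 4 does not cover a separating triple which leaves only two components.
- Can the exponent in Theorem 1(3) be made independent of $k$?
- Does Theorem 2 remain true when $x$ is required to be a vertex of SEP($n$)?
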